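# Rewriting DNA Storage in the Short Molecule Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool of short DNA molecules stores its message in the frequencies of the molecule types, so the message can be overwritten by pouring in more molecules. We ask how much information such a pool can carry over its lifetime. We assume $n=M^b$ types with $0<b<1$, a budget of $M$ molecules, pool sizes fixed in advance, noiseless sequencing at a fixed coverage depth $\xi$, and a vanishing error probability for each individual read. A single write is known to store $\frac n2\log\frac Mn$ nats to first order.

With no limit on the number of writes, we prove that the optimal total is asymptotically $\sqrt{\frac12\xi nM\log n}$ nats when only the encoder knows the earlier messages, and exactly twice as much when the decoder knows them. The first value is attained by two-level partition codes with an outer code. Its converse shows that erasing old data costs as much as writing new data. When neither side knows the earlier messages, $T$ writes carry asymptotically $(1-2^{-T})\,n\log\frac Mn$ nats. We also find the optimal totals for $M^\tau$ writes, for every $\tau\ne\frac{1-b}{2}$.

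## I. Introduction

DNA is a dense and durable storage medium [1], and its fundamental limits have been studied extensively [2]. A standard model is the *shuffling-sampling channel*. A codeword is an unordered pool of $M$ molecules, each a string of length $L=\beta\log M$ over an alphabet $\mathcal A$. The decoder draws $K=\xi M$ molecules with replacement and sequences them. We take sequencing to be noiseless.

Write $b=\beta\log|\mathcal A|$. In the *short molecule regime* $0<b<1$, there are only $n=M^b$ molecule types, and information resides in their frequencies. Shomorony and Heckel [2, Conjecture 4] conjectured that the optimal log-cardinality of a reliable codebook is asymptotically
$$\frac{1-b}{2}\,n\log M. \tag{1}$$
Gerzon, Shomorony and Weinberger [3] proved the converse, and proved achievability for $b>\frac12$. Tamir, Weinberger and Guillén i Fàbregas [4] proved achievability for all $b$. They also introduced *partition codes*, which are decoded by sorting the counts and attain (1) for $b>\frac13$. Su, Wang and Guruswami [5] later gave a low-complexity scheme for all $b$, and noisy sequencing is treated in [5]–[7].

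In all these works the pool is written once. The partition codes of [4] suggest that it need not be. They store a ranking with ties, which is the representation used in rank modulation for flash memories [8], [9]. There, a ranking is updated by adding charge to some cells. A pool can be updated in the same way, by adding molecules of some types, without removing or editing any molecule. We therefore ask: *if a pool may be overwritten repeatedly by adding molecules, how much information can $M$ molecules carry in total?*

The answer depends on who knows the earlier messages. Following Wolf, Wyner, Ziv and Körner [10], we call an encoder or decoder *informed* if it knows them. We fix the pool sizes in advance, keep the coverage depth equal to $\xi$ at every read, and require each read to recover the latest message with vanishing error probability. When the number of writes is unrestricted, the optimal totals are asymptotically as follows.

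| | Uninformed decoder | Informed decoder |
|---|---|---|
| **Uninformed encoder** | $(1-b)\,n\log M$ | $\sqrt{2nK\log n}$ |
| **Informed encoder** | $\sqrt{\tfrac12 nK\log n}$ | $\sqrt{2nK\log n}$ |

Our main contribution is the lower-left entry, which describes a writer who keeps a record and a reader who does not. It exceeds (1) by a factor $M^{(1-b)/2+o(1)}$, and, unlike (1), it depends on the coverage depth. It is also exactly half of the total for an informed decoder. In a noiseless write-once memory with an informed encoder, by contrast, informing the decoder gains nothing [10], [12]. Most of the paper is devoted to the converse behind this factor of two, which does not assume that the content of the pool can be decoded.

Our second contribution is the dependence on the number of writes $T$. If at least one side is informed, we find the optimal total for $T=M^{\tau+o(1)}$ and every $\tau\neq\frac{1-b}2$. If neither is informed, $T$ writes multiply (1) by $2(1-2^{-T})$.

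The closest earlier work concerns write-once memories. They were introduced by Rivest and Shamir [11], and their sum capacity was found in [10], [13] for binary cells and in [12] for multilevel cells. Heegard [13] gave achievable rates for noisy cells, and Li and Jiang [14] studied noisy write-efficient memories. These works fix the cell alphabet and the noise. In a pool, the number of usable levels grows with $M$, and the code chooses their spacing. Rewriting DNA by biochemical editing was demonstrated in [15]. The grabbag channel [16] also involves a population that changes between reads, but there both the inputs and the outputs alter it. To our knowledge, overwriting a pool by addition has not been analyzed.

Section II defines the problem. Sections III and IV present the coding schemes and the two theorems, which are proved in Sections V and VI. Section VII lists some open questions.

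## II. Notation and Problem Formulation

### A. Notation

Logarithms are natural, $\mathbb N=\{0,1,\dots\}$, and $(z)_+=\max\{z,0\}$. We write $H$ for entropy, $h$ for differential entropy, $I$ for mutual information, and $D$ for the Kullback–Leibler divergence. The standard Laplace density is $\frac12e^{-|z|}$.

We use Bernstein's inequality in the following form. If $Y$ is binomial or Poisson with mean $\theta$, then
$$\mathbb P[|Y-\theta|\ge z]\le 2\exp\left\{-\frac{z^2}{2(\theta+z)}\right\}. \tag{2}$$

### B. Problem Formulation

Fix $b\in(0,1)$ and $\xi>0$, and let $K=\xi M$. The proofs use only that $\log n/\log M\to b$, so the rounding of $L$ is immaterial.

A rewriting code with $T'$ writes specifies pool sizes $1\le M_1\le\dots\le M_{T'}\le M$ and message sets $\mathcal M_t$ with $|\mathcal M_t|\ge2$. The messages $m_t\in\mathcal M_t$ are independent and uniform. After write $t$, the pool is a count vector $X_t\in\mathbb N^n$ such that
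$$X_0=0,\qquad X_t(i)\ge X_{t-1}(i)\ \text{ for all } i,\qquad \sum_{i=1}^nX_t(i)=M_t .$$
The increment $X_t-X_{t-1}$ is a function of $(m_1,\dots,m_t)$ for an *informed encoder*, and of $m_t$ alone for an *uninformed encoder*.

A read after write $t$ draws $K_t=\lceil\xi M_t\rceil$ molecules with replacement and returns their count vector $Y_t$. The sizes $M_t$ are fixed in advance so that the number of samples carries no information. An *uninformed decoder* estimates $m_t$ from $Y_t$. An *informed decoder* is also given $m_1,\dots,m_{t-1}$. All encoders and decoders know $t$.

With $R_t=\log|\mathcal M_t|$, the error probability and the total information are
$$\varepsilon_M=\max_t\mathbb P[\hat m_t\ne m_t],\qquad S=\sum_{t=1}^{T'}R_t .$$

We label the four cases II, IU, UI and UU, with the first letter referring to the encoder. Given a limit $T=T(M)$ on the number of writes, $S_{\rm IU}\simeq f(M)$ means two things. First, every sequence of IU codes with $T'\le T$ and $\varepsilon_M\to0$ has $\limsup S/f\le1$. Second, some such sequence has $S/f\to1$. The other cases are defined likewise. A converse for case II applies to all four cases.

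Finally, let $\hat X_t=(M_t/K_t)Y_t$. By (2), whenever $X_t(i)\le x$,
$$\mathbb P\big[|\hat X_t(i)-X_t(i)|\ge z\,\big|\,X_t\big]\le2\exp\left\{-\frac{\xi z^2}{2(x+z)}\right\}. \tag{3}$$

## III. Rewriting by Partition Coding

We first describe the scheme for case IU. Its parameters are a prime $q$ and integers $J$ and $A$, chosen in Section V-A.

The types are split into $k=\lfloor n/(qJ)\rfloor$ blocks of size $qJ$, and leftover types are unused. Within a block, each element of $\mathbb F_q$ labels $J$ types. Each message is mapped to a codeword of an outer code of length $k$ over $\mathbb F_q$, and each block stores one code symbol.

The writes are grouped into rounds. During round $j$, a type is either *low*, with $Aj^2$ copies, or *high*, with $A(j+1)^2$ copies. The first write of the round starts by bringing every used type up to $Aj^2$ copies. Each write then raises exactly one low type in every block. Thus each block is a two-level partition codeword whose part sizes depend only on $t$.

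The symbol stored in a block is the sum of the labels of its high types, a device that goes back to [11]. To change this symbol from $\sigma'$ to $\sigma$, the encoder raises a low type with label $\sigma-\sigma'$. At the start of a round, $\sigma'=0$. If no such type is left, the encoder raises any low type. After the $w$-th write of a round, the decoder sorts the counts in each block and adds the labels of the $w$ largest. It then decodes the outer code.

Section V establishes the following theorem, which shows that this scheme is optimal when many writes are allowed.

**Theorem 1.** *Let $b\in(0,1)$ and $\xi>0$. Suppose that $\log T/\log M\to\tau\in(\frac{1-b}2,\infty]$, where $T=\infty$ is allowed, and put*
$$\gamma=\min\left\{\tau-\frac{1-b}{2},\,b\right\}.$$
*Then*
$$S_{\rm IU}\simeq\sqrt{\tfrac12\gamma\,nK\log M}, \tag{4}$$
$$S_{\rm UI}\simeq S_{\rm II}\simeq\sqrt{2\gamma\,nK\log M}. \tag{5}$$

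For $T=\infty$ we have $\gamma\log M\sim\log n$, which gives three entries of the table in Section I. The restriction $b>\frac13$ of [4] does not arise, because each ranking now carries little information.

The factor of two has a simple heuristic explanation. In the coordinate $2\sqrt{\xi x}$, a count $x$ is read with approximately standard Gaussian noise, and the types can travel a total distance of $2\sqrt{nK}$. An informed decoder locates one displaced type among $q$ if the displacement exceeds $\sqrt{2\log q}$. An uninformed decoder must also guard against an old high type that appears low, and this doubles the required displacement.

This explanation covers only codes that keep the types on well-separated levels. A general encoder may leave old data partly erased and hidden in the noise. To cover all codes, we construct a potential $\Phi_t$, which measures the information about the pool in an auxiliary read. Up to negligible terms, we prove that
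$$2R_t\le\bar\lambda\,d_t+\Phi_t-\Phi_{t-1}, \tag{6}$$
where $d_t$ is the mean distance traveled in write $t$ and $\bar\lambda\approx\frac12\sqrt{2\gamma\log M}$. Thus the distance must pay both for the $R_t$ nats that are written and for the $R_t+\Phi_{t-1}-\Phi_t$ nats that are erased. Since $\Phi_t=O(n\log M)$, nearly everything written is eventually erased.

The auxiliary read uses Laplace noise, which lets us apply the following inequality of Bobkov and Ledoux [17], stated here in its tensorized form.

**Proposition 1.** *Let $N$ have $n$ independent standard Laplace coordinates, and let $0<\eta<1$. If $g:\mathbb R^n\to\mathbb R$ is continuously differentiable and $|\partial_ig|\le1-\eta$ for all $i$, then*
$$\mathbb E[g(N)e^{g(N)}]-\mathbb E[e^{g(N)}]\log\mathbb E[e^{g(N)}]\le\frac2\eta\,\mathbb E\big[\|\nabla g(N)\|_2^2\,e^{g(N)}\big].$$

### A. Comparison with [10] and [12]

A noiseless write-once memory with $Q$ levels, $T$ writes and an informed encoder has sum capacity $\log\binom{T+Q-1}{Q-1}$ per cell [12]. The converse counts the possible trajectories of a cell, so it holds for an informed decoder as well. Formally substituting $Q\approx\sqrt{K/n}$ predicts the power of $M$ in Theorem 1. It predicts neither the factor $\sqrt{\log M}$ nor any gap between (4) and (5). Costa's theorem [18] would also suggest no gap, since the old content is interference known to the encoder. Here, however, the cost is linear in the displacement, and the optimal writes are sparse.

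The proof of (6) builds on two known ideas. Polyanskiy and Wu [19] bound an entropy difference by a transport distance, using a regular log-density. We keep the divergence term that arises in this argument, and show that it supplies the second $R_t$ in (6). To bound this term we use a negative-moment inequality, in the spirit of the reverse hypercontractivity converses of Liu, van Handel and Verdú [20].

The sharp constant comes from Lemma 1 below. That lemma simulates sampling noise from Laplace noise whose average log-density slope is only half the Gaussian slope at the relevant tail point.

## IV. Rewriting by Quantized Increments

When few writes are allowed, it is better to change all types in every write. Write $t$ adds $s_te_t(i)$ copies of each type $i<n$, where $s_t$ is a step size and $e_t(i)\in\{0,\dots,Q_t-1\}$. Type $n$ is used as padding, so that exactly $(n-1)s_tQ_t$ molecules are added. A message is a vector in $\{0,\dots,Q_t-1\}^{n-1}$.

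If one side is informed, all writes use the same $s$ and $Q$. An uninformed encoder takes $e_t=m_t$, and the informed decoder subtracts the old pool. An informed encoder takes $e_t=m_t-m_{t-1}\bmod Q$, with $m_0=0$, and the uninformed decoder reduces the number of steps modulo $Q$.

If neither side is informed, we take $e_t=m_t$ and let the amplitude of each write be the square of the previous amplitude. The old content is then of the same order as the new sampling noise.

Section VI shows that both choices are optimal.

**Theorem 2.** *Let $b\in(0,1)$ and $\xi>0$.*

*(a) If $\log T/\log M\to\tau\in[0,\frac{1-b}2)$, then*
$$S_{\rm IU}\simeq S_{\rm UI}\simeq S_{\rm II}\simeq\left(\frac{1-b}2-\tau\right)T\,n\log M .$$

*(b) If $T$ is fixed, then*
$$S_{\rm UU}\simeq(1-2^{-T})(1-b)\,n\log M .$$
*If $T\to\infty$ at any rate, or $T=\infty$, then $S_{\rm UU}\simeq(1-b)\,n\log M$.*

For $T=1$, both parts reduce to (1). By part (a), an informed encoder can overwrite the pool $M^{o(1)}$ times and attain (1) in every write. Part (a) also shows that there is no first-order gap between the two decoders for $\tau<\frac{1-b}2$. By part (b), rewriting without any record can double (1) but can do no better.

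## V. Proof of Theorem 1

Fix $\eta\in(0,\frac1{10})$. Throughout, $M$ is sufficiently large and $o(1)$ terms are uniform in $t$. The letter $c$ denotes positive constants that do not depend on $M$.

### A. Achievability

Fix $\gamma_1\in(0,\gamma)$ and a prime $q\in[M^{\gamma_1},2M^{\gamma_1}]$. Let
$$j_0=J=\lceil\log^2M\rceil,\qquad j_1=\big\lfloor\sqrt{M/(nA)}\big\rfloor,$$
where $A=\Theta(\log M)$ is specified below. The rounds are $j=j_0,\dots,j_1-1$. Note that $j_0=o(j_1)$.

In both schemes below the number of blocks $k$ tends to infinity, because $\gamma_1<b$. By the Gilbert–Varshamov bound, there is a linear code over $\mathbb F_q$ of length $k$, dimension at least $(1-3\eta)k$ and distance greater than $2\eta k$. We replace any identically zero coordinate by a copy of a nonzero one, so that every code symbol is uniform. If each symbol is read incorrectly with probability $o(1)$, then by Markov's inequality the outer decoder fails with probability $o(1)$. It therefore suffices to analyze one block.

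*Case IU.* Use the scheme of Section III with $A=\lceil2(1+\eta)(\log q)/\xi\rceil$ and $\lfloor(1-\eta)qJ\rfloor$ writes per round. The pool size depends only on $t$ and is at most $nAj_1^2\le M$.

Within a round, the requested labels are successive differences of independent uniform symbols, so they are independent and uniform. By (2), the probability that some label is requested more than $J$ times is at most $2qe^{-\eta^2J/2}=o(1)$. Outside this event, the block stores the correct symbol.

The two levels differ by more than $2Aj$. Sorting therefore finds the high types unless some $\hat X_t(i)$ deviates by at least $Aj$. By (3), this has probability at most
$$2qJ\exp\left\{-\frac{\xi A^2j^2}{2(A(j+1)^2+Aj)}\right\}\le2J\,q^{-\eta+o(1)}=o(1).$$

The number of writes is at most $j_1qJ=M^{(1-b)/2+\gamma_1+o(1)}\le T$. The total information is at least
$$(1-o(1))(1-\eta)(1-3\eta)\,j_1n\log q=(1-o(1))\frac{(1-\eta)(1-3\eta)}{\sqrt{1+\eta}}\sqrt{\tfrac12\gamma_1nK\log M}.$$

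*Case UI.* Use $k=\lfloor n/q\rfloor$ blocks of $q$ types labeled by $\mathbb F_q$, and let $A=\lceil(1+\eta)^4(\log q)/(2\xi)\rceil$. The first write also supplies $Aj_0^2$ copies of every used type. Round $j$ has $q$ writes. In each block, a write adds $A(2j+1)$ copies of the type labeled by the code symbol. After round $j$, the pool has $kqA(j+1)^2\le M$ molecules.

During round $j$, the count $X_t(i)$ has mean at most $A(j+1)^2$. It is a constant plus a sum of independent terms in $[0,A(2j+1)]$. By the Chernoff bound, all counts in a block are at most $(1+\eta)A(j+1)^2$, except with probability at most $qe^{-\eta^2j/6}=o(1)$.

The decoder selects the type in the block that maximizes $\hat X_t(i)-X_{t-1}(i)$. Compare this statistic with $z=2Aj/(1+\eta)$. By (3), a given wrong type reaches $z$ with probability at most
$$2\exp\left\{-(1-o(1))\frac{2\xi A}{(1+\eta)^3}\right\}\le2q^{-1-\eta+o(1)}.$$
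For the correct type, the statistic has mean $A(2j+1)$ and falls below $z$ with probability at most $2e^{-cA}$. The symbol error probability is therefore $o(1)$.

There are at most $j_1q\le T$ writes, and the total information is at least
$$(1-o(1))(1-3\eta)\,j_1n\log q=(1-o(1))\frac{1-3\eta}{(1+\eta)^2}\sqrt{2\gamma_1nK\log M}.$$

Letting $\eta\downarrow0$ and $\gamma_1\uparrow\gamma$ along a diagonal sequence proves achievability in (4) and (5).

### B. Preliminary reductions for the converse

Consider any sequence of codes with $\varepsilon_M\to0$, in any of the four cases.

*Early writes.* Every write adds a molecule, since otherwise its error probability is at least $\frac12$. Given the earlier messages, $X_t$ takes at most $n^{M_t}$ values, so $(1-\varepsilon_M)|\mathcal M_t|\le n^{M_t}$. Hence there are at most $\log M$ writes with $M_t\le\log M$, and they contribute $O(\log^3M)$ to $S$. We call the remaining writes *late*.

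*Poisson reads.* Let $\xi'=(1+\eta)\xi$. Given the messages, let $\tilde Y_t(i)$ be independent Poisson variables with means $\xi'X_t(i)$. For a late write, their sum is at least $K_t$ with probability $1-o(1)$. On this event, a uniformly chosen subset of $K_t$ of the samples has the law of the actual read. After fixing the auxiliary randomness, we obtain a deterministic decoder that recovers $m_t$ from $\tilde Y_t$ with error probability $o(1)$. It is informed only if the original decoder is.

*The number of writes.* If this decoder is applied to a Poisson read of $X_{t-1}$, it outputs $m_t$ with probability at most $\frac12$. So the Poisson reads of $X_{t-1}$ and $X_t$ are at expected total variation distance at least $\frac14$.

Poisson laws with means $\theta$ and $\theta'$ have Bhattacharyya coefficient $\exp\{-\frac12(\sqrt\theta-\sqrt{\theta'})^2\}$. Their total variation distance is therefore at most $|\sqrt\theta-\sqrt{\theta'}|$. Summing over types and late writes, and applying the Cauchy–Schwarz inequality, gives
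$$T'\le\log M+4\,\mathbb E\sum_i\sqrt{\xi'X_{T'}(i)}=O(\sqrt{nM}). \tag{7}$$

### C. An auxiliary read channel

This subsection is valid for any fixed $\gamma>0$. Choose $B\ge2$, and then $\delta\in(0,\eta)$, such that
$$\frac1{B^2}\le\frac\eta8,\qquad\frac{\cosh(16/\eta)}{1+(1-\eta)B}\le\frac\eta8,\qquad4(1+B^2)\frac{\delta^2}{\eta^2}+16B^2\frac{\delta^4}{\eta^4}\le\frac\delta4. \tag{8}$$
Both constants depend only on $\eta$. Define
$$\omega=\sqrt{2(\gamma+2\eta)\log M},\qquad\lambda_0=\frac{\omega}{2(1-3\eta)},\qquad\lambda_1=\frac\eta\delta\lambda_0 .$$
Let $F\in\{0,1\}$ be a flag with $\mathbb P[F=1]=\delta$. Then
$$\bar\lambda:=\mathbb E\lambda_F\le(1+\eta)\lambda_0. \tag{9}$$

Given $F$, let $Z$ have density $\varrho_F$, where
$$\varrho_0(z)\propto e^{-(1-\eta)(|z|-B)_+},\qquad\varrho_1(z)\propto e^{-|z|/B}.$$
Let $N$ be standard Laplace and independent of $(F,Z)$. With $x_0=\lceil\log^2M\rceil$, define the increasing function
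$$u(x)=\begin{cases}x\log M,&0\le x\le x_0,\\ (x_0+1)\log M+2\sqrt{\xi'x},&x>x_0.\end{cases}$$
The auxiliary read of a count $x$ reveals $F$ and adds noise in two stages:
$$W=u(x)+\frac N{\lambda_F},\qquad V=W+\frac Z{\lambda_F}.$$

**Lemma 1.** *There is a Markov kernel from $(F,V)$ to $\hat Y\in\mathbb N$ such that, uniformly in $x\in\{0,\dots,M\}$, the law of $\hat Y$ is within total variation distance $M^{-\gamma-2\eta+o(1)}$ of the Poisson law with mean $\xi'x$.*

*Proof.* The idea is to generate the bulk of the Poisson law from the reads with $F=0$, and the remaining mass from the rare, sharper reads with $F=1$.

Let $E_f$ have the law of $(N+Z)/\lambda_f$ given $F=f$. By the Chernoff bound,
$$\mathbb P[|E_0|\ge z]\le ce^{-(1-2\eta)\lambda_0z},\qquad\mathbb P[|E_1|\ge z]\le ce^{-\lambda_1z/(2B)}. \tag{10}$$
In particular, a deviation of order $\log M$ has probability smaller than every power of $1/M$. We call such probabilities negligible.

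If $V<(x_0+\frac12)\log M$, the kernel rounds $V/\log M$ to the nearest element of $\{0,\dots,x_0\}$ and draws the corresponding Poisson variable. Up to negligible probability, this branch is correct when $x\le x_0$ and is not taken when $x>x_0$. Otherwise the kernel subtracts $(x_0+1)\log M$ from $V$. It remains to simulate the Poisson law from $F$ and $v_0+E_F$, where $v_0=2\sqrt{\xi'x}\ge2\sqrt{\xi'}\log M$.

*Step 1: Poisson estimates.* For $v\in\mathbb R$, let
$$p(y|v)=e^{-v^2/4}\frac{(v^2/4)^y}{y!},\qquad r_y=2\sqrt y,\qquad a=|r_y-v|,\qquad\mathcal I_v=\{y:a\le\omega\}.$$
The target law is $p(\cdot|v_0)$. Call $v$ *large* if $v\ge\sqrt{\xi'}\log M$, in which case $\omega=o(v)$.

For $v>0$ and $Y\sim p(\cdot|v)$, we have $|r_Y-v|\le4|Y-v^2/4|/v$. Hence $\mathbb E(r_Y-v)^2\le4$, and each moment of $|r_Y-v|$ is bounded uniformly over $v\ge1$. For large $v$, the event $Y\notin\mathcal I_v$ implies $|Y-v^2/4|\ge\omega(2v-\omega)/4$. So (2) gives
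$$p(\mathcal I_v^c|v)\le e^{-(1-o(1))\omega^2/2}=M^{-\gamma-2\eta+o(1)}. \tag{11}$$

We also have
$$\partial_v\log p(y|v)=(r_y-v)\frac{r_y+v}{2v}. \tag{12}$$
For $v\ge1$, the first four derivatives of $\log p$ in $v$ are $O((1+a)^2)$. For large $v$ and $y\in\mathcal I_v$, the first has absolute value at most $(1+o(1))\omega$, and the next three are $O(1)$.

*Step 2: Removing the noise $E_1$.* Define the signed function
$$\tilde p(y|v)=(1-\lambda_1^{-2}\partial_v^2)(1-B^2\lambda_1^{-2}\partial_v^2)\,p(y|v),$$
which sums to one over $y$. The characteristic function of $E_1$ at $s$ is $(1+s^2/\lambda_1^2)^{-1}(1+B^2s^2/\lambda_1^2)^{-1}$, and $p(y|\cdot)$ is a Schwartz function. Therefore
$$\mathbb E\,\tilde p(y|v_0+E_1)=p(y|v_0). \tag{13}$$

For large $v$ and $y\in\mathcal I_v$, Step 1 and $\omega=2(1-3\eta)\lambda_0$ give $|\partial_v^2p|\le4\lambda_0^2p$ and $|\partial_v^4p|\le16\lambda_0^4p$. By (8),
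$$\tilde p(y|v)\ge(1-\delta/4)\,p(y|v). \tag{14}$$

For $v\ge1$ and every $y$, Step 1 gives $|\tilde p|\le c(1+a)^8p$. Apply Hölder's inequality with an arbitrarily high moment of $a$, and use (11). For large $v$, this yields
$$\sum_{y\notin\mathcal I_v}|\tilde p(y|v)|\le M^{-\gamma-2\eta+o(1)}. \tag{15}$$

Moreover, $\sum_y|\tilde p(y|v)|\le c$ for all real $v$. For $|v|\ge1$ this follows from the moment bound, since $\tilde p$ is even in $v$. For $|v|\le1$ it follows from the identity $\partial_vp(y|v)=\frac v2\,(p(y-1|v)-p(y|v))$.

*Step 3: The bulk.* Let $C=4/\sqrt\delta$. For $w>0$, let $\kappa_0(\cdot|w)$ be $p(\cdot|w)$ conditioned on $|r_y-w|\le C$. By Chebyshev's inequality, the conditioning event has probability at least $1-\delta/4$. For $w\le0$, let $\kappa_0(\cdot|w)$ be the point mass at $0$. Put
$$\bar p(y|v)=\mathbb E\,\kappa_0(y|v+E_0).$$

We claim that, uniformly over large $v$ and $y\in\mathcal I_v$,
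$$\mathbb E\left[\frac{p(y|v+E_0)}{p(y|v)}\,\mathbf 1\{|r_y-v-E_0|\le C\}\right]\le1+o(1). \tag{16}$$

Suppose first that $a\le2C/\eta$. On the event in (16), both $v$ and $v+E_0$ lie within a constant of $r_y$. By (12), the ratio is at most $e^{c|E_0|}$, whose mean tends to one.

Suppose next that $2C/\eta<a\le\omega$. The function $p(y|\cdot)$ is maximized at $r_y$. By (12), the ratio is therefore at most
$$e^{(1+o(1))a^2/2}\le e^{(1+o(1))(1-3\eta)\lambda_0a}.$$
The event in (16) forces $|E_0|\ge a-C\ge(1-\eta/2)a$. By (10), it has probability at most $ce^{-(1-5\eta/2)\lambda_0a}$. The product of these two bounds is $o(1)$, which proves (16).

For large $v$ we have $0\notin\mathcal I_v$, so (16) gives $\bar p\le(1+\delta/2)p$ on $\mathcal I_v$. Together with (14), this shows that
$$(1-\delta)\bar p(y|v)\le(1-\delta/2)p(y|v)<\tilde p(y|v),\qquad y\in\mathcal I_v. \tag{17}$$
Since $\omega^2/2=(1-3\eta)\lambda_0\omega$, (10) also gives
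$$\bar p(\mathcal I_v^c|v)\le\mathbb P[|E_0|\ge\omega-C]\le e^{-\omega^2/2}=M^{-\gamma-2\eta}. \tag{18}$$

*Step 4: The remainder.* For large $v$, let $\kappa_1(\cdot|v)$ be the probability distribution on $\mathcal I_v$ proportional to $\tilde p-(1-\delta)\bar p$. This is well defined by (17). For other $v$, let it be the point mass at $0$.

By (15) and (18), the normalizing constant differs from $\delta$ by at most $M^{-\gamma-2\eta+o(1)}$. Hence, for large $v$,
$$\big\|(1-\delta)\bar p(\cdot|v)+\delta\kappa_1(\cdot|v)-\tilde p(\cdot|v)\big\|_1\le M^{-\gamma-2\eta+o(1)}. \tag{19}$$

If $F=1$, the kernel applies $\kappa_1$ to its input $v_0+E_1$. If $F=0$, it adds an independent copy of $E_1$ to its input $v_0+E_0$ and applies $\kappa_0$. The output law is
$$\mathbb E\big[(1-\delta)\bar p(\cdot|v_0+E_1)+\delta\kappa_1(\cdot|v_0+E_1)\big].$$
The point $v_0+E_1$ is large except with negligible probability, and the left side of (19) is bounded for all $v$. The lemma now follows from (13) and (19). ∎

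We apply the auxiliary read independently to all $n$ types. From now on $F$, $N$ and $Z$ are vectors independent of the messages, and operations on vectors act coordinatewise. Using the same $(F,N)$ for all $t$, define
$$U_t=u(X_t),\qquad W_t=U_t+N/\lambda_F,$$
$$d_t=\mathbb E\|U_t-U_{t-1}\|_1,\qquad\Phi_t=h(W_t|F)-h(N/\lambda_F\,|F)\ge0 .$$
Since $U_t$ is nondecreasing in $t$, the Cauchy–Schwarz inequality gives
$$d_{\rm tot}:=\sum_td_t=\mathbb E\|U_{T'}\|_1\le2\sqrt{\xi'nM}+O(n\log^3M). \tag{20}$$

A real random variable with mean absolute value $\alpha$ has differential entropy at most $\log(2e\alpha)$, with equality for the Laplace law. Apply this to each coordinate and use Jensen's inequality. For any random vector $\Delta$ independent of $(F,N)$, we obtain
$$h(\Delta+N/\lambda_F\,|F)-h(N/\lambda_F\,|F)\le n\log\left(1+\frac{\bar\lambda\,\mathbb E\|\Delta\|_1}n\right). \tag{21}$$
In particular, $\Phi_t=O(n\log M)$.

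*A list decoder.* For a late write, apply Lemma 1 to each coordinate of $W_t+Z/\lambda_F$ to obtain a vector $\hat Y_t$. Given the messages, couple it coordinatewise with $\tilde Y_t$ so that the expected number of disagreements is at most $nM^{-\gamma-2\eta+o(1)}$. By Markov's inequality, with probability $1-o(1)$ there are at most $k_0=\lfloor nM^{-\gamma-\eta}\rfloor$ disagreements, and all entries of $\tilde Y_t$ are at most $M^2$.

Run the Poisson decoder on every vector obtained from $\hat Y_t$ by replacing at most $k_0$ entries with values in $\{0,\dots,M^2\}$. The resulting list has size at most $e^\ell$, where $\ell=4k_0\log M$. It contains $m_t$ with probability at least $1-\epsilon$, where $\epsilon=o(1)$.

Fano's inequality for lists and data processing now give
$$(1-\epsilon)R_t-\ell-\log2\le\begin{cases}I(m_t;W_t|F)&\text{(uninformed decoder)},\\ I(m_t;W_t|F,m_1,\dots,m_{t-1})&\text{(informed decoder)}.\end{cases} \tag{22}$$
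In the informed case, $U_{t-1}$ is known and can be subtracted. Applying (21) with $\Delta=U_t-U_{t-1}$ yields
$$(1-\epsilon)R_t\le n\log\left(1+\frac{\bar\lambda d_t}n\right)+\ell+\log2. \tag{23}$$

### D. Converse for an informed decoder

Let $\gamma$ be as in Theorem 1. By (7) and $T'\le T$, we have $T'\le M^{\gamma+(1-b)/2+o(1)}$. Therefore $T'\ell\le M^{(1+b)/2-\eta+o(1)}$, and so
$$T'(\ell+1)=O(\sqrt{nM}). \tag{24}$$
By (9) and (20),
$$\bar\lambda d_{\rm tot}\le(1+o(1))\frac{(1+\eta)^{3/2}}{1-3\eta}\sqrt{2(\gamma+2\eta)\,nK\log M}. \tag{25}$$
Sum (23) over the late writes and use $\log(1+z)\le z$. This gives $(1-\epsilon)S\le\bar\lambda d_{\rm tot}+O(\sqrt{nM})$. Letting $M\to\infty$ and then $\eta\downarrow0$ proves the converse in (5).

### E. Converse for an uninformed decoder

We first prove a negative-moment bound. This is where the second noise stage $Z$ is needed.

**Lemma 2.** *Fix the flag vector. Let $\chi:\mathbb R^n\to[0,1]$ be measurable and not almost everywhere zero, and let $\varphi(z)=\mathbb E\chi(z+Z)$. Then*
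$$\mathbb E\left[\frac1{\varphi(N)}\right]\le\big(\mathbb E\varphi(N)\big)^{-3}.$$

*Proof.* Let $\varrho$ be the product density of $Z$, and let $\Sigma=\nabla\log\varrho(Z)$. The coordinates of $\Sigma$ are independent, symmetric and bounded by $1-\eta$ in absolute value. We claim that
$$\mathbb Ee^{s\Sigma_i}\le e^{\eta s^2/16}\quad\text{for all real }s. \tag{26}$$
If $F_i=1$, then $\Sigma_i=\pm1/B$, and (26) follows from (8). If $F_i=0$, then $\Sigma_i$ is nonzero with probability $1/(1+(1-\eta)B)$. For $|s|\ge16/\eta$, the bound $e^{|s|}$ suffices. For smaller $|s|$, use $\cosh s-1\le\frac12s^2\cosh(16/\eta)$ and (8).

The function $\varphi$ is positive and continuously differentiable. Let $\psi=-\log\varphi\ge0$. Differentiating the convolution shows that $\nabla\psi(z)$ is the mean of $\Sigma$ under the law of $Z$ reweighted by $\chi(z+Z)/\varphi(z)$. In particular, $|\partial_i\psi|\le1-\eta$.

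The weight is at most $e^{\psi(z)}$. By Jensen's inequality and (26), for every $s\in\mathbb R^n$,
$$e^{\langle s,\nabla\psi(z)\rangle}\le e^{\psi(z)}\,\mathbb Ee^{\langle s,\Sigma\rangle}\le e^{\psi(z)+\eta\|s\|_2^2/16}.$$
Taking $s=8\nabla\psi(z)/\eta$ gives $\|\nabla\psi\|_2^2\le\eta\psi/4$.

We finish with Herbst's argument. The function $\Lambda(\theta)=\log\mathbb Ee^{\theta\psi(N)}$ is finite and smooth on a neighborhood of $[-1,1]$, because $0\le\psi(z)\le\psi(0)+(1-\eta)\|z\|_1$. For $|\theta|\le1$, Proposition 1 with $g=\theta\psi$ gives
$$\theta\Lambda'(\theta)-\Lambda(\theta)\le\tfrac12\theta^2\Lambda'(\theta).$$
Thus $(\frac1\theta-\frac12)\Lambda(\theta)$, extended continuously at zero, is nonincreasing on $[-1,1]$. Comparing the endpoints gives $\Lambda(1)\le-3\Lambda(-1)$, which is the claim. ∎

We can now prove the precise form of (6).

**Lemma 3.** *If the decoder is uninformed, then every late write satisfies*
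$$(2-3\epsilon)R_t\le\bar\lambda d_t+\Phi_t-\Phi_{t-1}+2\ell+5 .$$

*Proof.* Let $\varphi_{m,f}(w)$ be the probability that the list for write $t$ contains $m$ when the flags are $f$ and the first noise stage outputs $w$. This probability is over $Z$ and the kernel of Lemma 1. It does not depend on the earlier messages, because the decoder is uninformed. We have
$$\sum_m\varphi_{m,f}(w)\le e^\ell,\qquad\mathbb E\,\varphi_{m_t,F}(W_t)\ge1-\epsilon. \tag{27}$$

Let $G$ be the indicator of the event
$$\mathbb E\big[\varphi_{m_t,F}(W_t)\,\big|\,m_t,F,U_t\big]\ge\tfrac12 .$$
By Markov's inequality, $\pi:=\mathbb P[G=1]\ge1-2\epsilon$. Put $\Theta=(F,m_t,G)$, and let $\mu_\Theta$ and $\nu_\Theta$ be the conditional densities of $W_{t-1}$ and $W_t$ given $\Theta$.

The vector $N$ is independent of $(\Theta,U_{t-1},U_t)$. Hence $\nu_\Theta$ is a mixture of translates of one product Laplace density, and
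$$-\log\nu_\Theta(W_{t-1})\le-\log\nu_\Theta(W_t)+\sum_i\lambda_{F_i}\big(U_t(i)-U_{t-1}(i)\big).$$
Take expectations. Since $F$ is independent of the pool, we get
$$h(W_{t-1}|\Theta)+\mathbb E\,D(\mu_\Theta\|\nu_\Theta)\le h(W_t|\Theta)+\bar\lambda d_t. \tag{28}$$
We bound the three information terms in turn.

First, $m_t$ is independent of $(F,W_{t-1})$, and $G$ is binary. So
$$h(W_{t-1}|\Theta)\ge h(W_{t-1}|F)-\log2. \tag{29}$$

Second, by (22),
$$h(W_t|\Theta)\le h(W_t|F,m_t)\le h(W_t|F)-(1-\epsilon)R_t+\ell+\log2. \tag{30}$$

Third, let $\psi=-\log\varphi_{m_t,F}$. For each value of $(m_t,F,U_t)$ with $G=1$, Lemma 2 applies to the function $z\mapsto\varphi_{m_t,F}(U_t+z/\lambda_F)$. Averaging over $U_t$ shows that $\int e^\psi\,d\nu_\Theta\le8$ whenever $G=1$. On that event, the Donsker–Varadhan inequality gives
$$D(\mu_\Theta\|\nu_\Theta)\ge\int\psi\,d\mu_\Theta-\log8 .$$
When $G=0$, we use only $D\ge0$.

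The message $m_t$ is uniform and independent of $(F,W_{t-1})$, so (27) gives $\mathbb E\,\varphi_{m_t,F}(W_{t-1})\le e^{\ell-R_t}$. By Jensen's inequality,
$$\mathbb E[G\,\psi(W_{t-1})]\ge\pi\log\frac{\pi}{e^{\ell-R_t}}\ge(1-2\epsilon)R_t-\ell-1 .$$
Therefore
$$\mathbb E\,D(\mu_\Theta\|\nu_\Theta)\ge(1-2\epsilon)R_t-\ell-1-\log8. \tag{31}$$
Substituting (29)–(31) into (28) proves the lemma, since $1+5\log2<5$. ∎

The late writes are consecutive, so the potentials telescope when Lemma 3 is summed over them. Using $0\le\Phi_t=O(n\log M)$ and (24), we obtain
$$(2-3\epsilon)S\le\bar\lambda d_{\rm tot}+O(\sqrt{nM}).$$
Insert (25), let $M\to\infty$, and then let $\eta\downarrow0$. This gives the converse in (4), and Theorem 1 is proved. ∎

## VI. Proof of Theorem 2

### A. At least one side is informed

For achievability, use the scheme of Section IV with
$$g=\lfloor M/n\rfloor,\qquad s=\lceil\sqrt g\log M\rceil,\qquad Q=\lfloor g/(sT)\rfloor=M^{(1-b)/2-\tau+o(1)}.$$
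The pool never exceeds $TnsQ\le M$ molecules. Each count $X_t(i)$ with $i<n$ is a multiple of $s$ and is at most $g$. By (3), rounding $\hat X_t$ to multiples of $s$ recovers all these counts, except with probability at most $2ne^{-c\log^2M}$. In both cases IU and UI, the total information is $T(n-1)\log Q$, as required.

For the converse, apply Section V-C with $\gamma=1$, so that $\ell=0$. Sum (23) over the late writes. The logarithm is concave and $z\log(1+\alpha/z)$ is increasing in $z$ for $\alpha>0$, so
$$(1-\epsilon)S\le Tn\log\left(1+\frac{\bar\lambda d_{\rm tot}}{nT}\right)+T\log2+O(\log^3M).$$
By (20), the fraction is at most $M^{(1-b)/2-\tau+o(1)}$. This proves part (a).

### B. Neither side is informed

For achievability with $T$ fixed, let
$$g_t=\left(\frac M{nT}\right)^{2^{t-T}},\qquad s_t=\lceil\sqrt{g_t}\log M\rceil,\qquad Q_t=\lfloor g_t/s_t\rfloor .$$
The pool never exceeds $nTg_T=M$ molecules. For $i<n$, we have $X_t(i)\le Tg_t$ and $X_{t-1}(i)\le T\sqrt{g_t}=o(s_t)$. By (3), rounding $\hat X_t(i)/s_t$ recovers $m_t(i)$ for all $i<n$, except with probability at most $2ne^{-c\log^2M}$. The total information is
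$$(n-1)\sum_{t=1}^T\log Q_t=(1+o(1))\,n\log\frac Mn\sum_{t=1}^T2^{t-T-1}=(1+o(1))(1-2^{-T})(1-b)\,n\log M .$$
The case of unbounded $T$ follows by a diagonal argument.

For the converse, realize the Poisson reads jointly as $\tilde Y_t=\tilde Y_{t-1}+P_t$, where $P_t$ is a fresh Poisson read of the increment $X_t-X_{t-1}$. Since the encoder is uninformed, $(m_t,P_t)$ is independent of $\tilde Y_{t-1}$. Put $H_t=H(\tilde Y_t)$ and $I_t=I(m_t;\tilde Y_t)$. Then $H(\tilde Y_t|m_t)\ge H(\tilde Y_t|m_t,P_t)=H_{t-1}$, so
$$I_t\le H_t-H_{t-1}. \tag{32}$$

Next we show that at most about half of $H_t$ is information about the pool. Let $\Gamma_t=\sum_i\mathbb E\log(1+X_t(i))$. Every atom of a Poisson law with mean $\theta$ has mass at most $c/\sqrt{1+\theta}$. Hence
$$H(\tilde Y_t|X_t)\ge\tfrac12\Gamma_t-O(n).$$
The scale $\lfloor\log_2(1+X_t(i))\rfloor$ takes $O(\log M)$ values. Condition on it, and recall that an $\mathbb N$-valued variable with mean $\theta$ has entropy at most $1+\log(1+\theta)$. This gives
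$$H_t\le\Gamma_t+O(n\log\log M). \tag{33}$$
Combining these bounds, there is $r=O(n\log\log M)$, nonnegative and independent of $t$, such that
$$I_t\le H_t-H(\tilde Y_t|X_t)\le\tfrac12(H_t+r). \tag{34}$$

We claim that $\sum_{s\le t}I_s\le(1-2^{-t})(H_t+r)$. This is trivial for $t=0$. If it holds for $t-1$, then (32) and (34) give
$$\begin{aligned}\sum_{s\le t}I_s&\le(1-2^{1-t})(H_t+r-I_t)+I_t\\&=(1-2^{1-t})(H_t+r)+2^{1-t}I_t\\&\le(1-2^{-t})(H_t+r).\end{aligned}$$

By (33) and Jensen's inequality, $H_{T'}+r\le(1+o(1))(1-b)\,n\log M$. For a late write, the error probability is $o(1)$ and $R_t\ge\log2$, so Fano's inequality gives $I_t\ge(1-o(1))R_t$. Therefore
$$S\le(1+o(1))(1-2^{-T'})(1-b)\,n\log M+O(\log^3M).$$
Since $T'\le T$, this proves part (b). ∎

## VII. Summary and Future Work

We determined, to first order, the total information that a pool of short DNA molecules can carry when it is overwritten by adding molecules and read at a fixed coverage depth. A record of the earlier messages at either end raises the total from order $n\log M$ to order $\sqrt{nM\log M}$. With many writes, a record at the decoder yields exactly twice the total of a record at the encoder. With no record, rewriting at most doubles the capacity of a single write.

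Several questions remain open. The theorems do not cover $\tau=\frac{1-b}2$, where the ratio between the totals for the two decoders passes from one to two. Our error criterion applies to each read separately, and requiring all reads to succeed at once may change the constants in Theorem 1. It would also be natural to fix the number of samples per read instead of the coverage depth, and to allow sequencing errors.
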